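\documentclass[american]{elsarticle}
\usepackage{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\esp}[1]{\mathrm{E}\left[{#1}\right]}
\newcommand{\pr}[1]{\mathrm{P}\left({#1}\right)}
\newcommand{\TS}{\mathrm{T}_{\mathrm{S}}}
\newcommand{\TW}{\mathrm{T}_{\mathrm{W}}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\begin{frontmatter}
\title{The Logarithmic Price of Pre-Coalescing across an EEE Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Many Energy Efficient Ethernet (EEE) interfaces wait for a hysteresis time
  $h$ before they sleep. A single host can compensate for this by
  pre-coalescing its traffic: a delay of order $h/\delta$ brings the
  normalized sleeping time of one interface within $\delta$ of the ideal. We
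  determine the corresponding delay for an output-queued switch whose $n$
  hosts exchange arbitrary traffic made of equal-size frames. Here $\delta$ is
  small and is averaged over all the interfaces, and $h$ is at least the wake
  up latency and at least 16 frame times. With a central arbiter, the optimum
  worst-case delay is $\Theta((h/\delta)\log\min\{n,1/\delta\})$ for any fixed
  load bound in $[1/16,1)$, provided that $h$ also spans
  $\log_2\min\{n,1/\delta\}$ frame times. The logarithm is unavoidable even if
  the traffic is known in advance. We also show that hosts can come close to
  this optimum without exchanging any message. If they share just a clock and
  a random seed, a delay of $O((h/\delta)\log^2(1/\delta))$ yields an expected
  deviation $\delta$ for every $n$ and up to full load. One logarithm suffices
  when the flows of each host have comparable volumes. In contrast, hosts with
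  independent stationary transmissions need a delay of $\Omega(nh/\delta)$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Energy Efficient Ethernet (EEE) gives network interfaces a low power idle (LPI)
mode for the periods in which they have nothing to
send~\cite{ieee,christensen}. An ideal interface with load $\rho$ would spend a
fraction $1-\rho$ of the time in LPI\@. Real interfaces fall short of this
because transitions take time and, more importantly, because many of them only
go to sleep after being idle for a hysteresis time $h$. This time can reach
hundreds of microseconds and often cannot be configured away.

Rodríguez-Pérez et al.~\cite{source} identified this problem and proposed
\emph{pre-coalescing} as a remedy. The host holds its frames for a time $B$ and
releases them in a bunch, so that the hysteresis is paid once per bunch. For
Poisson traffic, they found that $B\approx h/\delta$ keeps the sleeping time
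within $\delta$ of the ideal at every load. The technique requires no change to
the EEE hardware. However, their proposal covers a switch port only when one
contributor dominates its traffic.

In a general switch every host talks to many destinations, and the two ends of
each path have conflicting needs. The Network Interface Card (NIC) of a host
sleeps best if all its frames leave together, whatever their destination. A
switch port sleeps best if all its frames arrive together, whatever their
source. Keeping one bunch per pair of hosts may wake a port up $n-1$ times per
period. Confining all the traffic to a common interval does not solve the
problem either, since that interval must be long enough for the busiest host,
and lightly loaded ports may stay awake throughout it.

This paper shows that the conflict costs only a logarithmic factor in delay,
and that this factor cannot be avoided. Table~\ref{tab:results} summarizes the
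results.
\begin{table}
  \centering
  \caption{Delay Needed for a Small Average Deviation $\delta$ from the Ideal
    Sleeping Time, in the Model of Section~\ref{sec:model}}
  \label{tab:results}
  \small
  \begin{tabular}{lll}
    \toprule
    \textbf{Hosts share} & \textbf{Delay} & \textbf{Conditions}\\\midrule
    Nothing & $\Omega(nh/\delta)$ & independent, stationary hosts\\
    Clock and seed & $O((h/\delta)\log^2(1/\delta))$ & load at most 1\\
    Clock and seed & $O((h/\delta)\log(1/\delta))$ &
      and $O(1)$ size classes per host\\
    Arbiter & $O((h/\delta)\log\min\{n,1/\delta\})$ & fixed load below 1\\
    Full knowledge & $\Omega((h/\delta)\log\min\{n,1/\delta\})$ &
      $h\ge\log_2\min\{n,1/\delta\}$ frames\\
    \bottomrule
  \end{tabular}
\end{table}
The first contribution is \emph{anchored pre-coalescing}, an algorithm in which
each host looks only at its own queues, a common clock and a public random
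seed. Its delay bound does not depend on the number of hosts or on any
statistical model of the traffic (Theorem~\ref{thm:anchored}). Independent
stationary pre-coalescers cannot have this property
(Theorem~\ref{thm:independent}). The second contribution is the exact order of
the best possible tradeoff under the conditions in the table. An arbiter that
knows the queue lengths attains it (Theorem~\ref{thm:arbiter}), and no policy
at the hosts improves on it (Theorem~\ref{thm:lower}). All these bounds concern
the total energy of a single switch and its NICs, with equal-size frames. They
are scaling laws, and their constants are large.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} sets up
the model and applies it to independent hosts. Anchored pre-coalescing is
described and analyzed in Section~\ref{sec:anchored}, and the arbiter in
Section~\ref{sec:arbiter}. Section~\ref{sec:limits} proves the lower bound and
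derives the optimum bunch length. Section~\ref{sec:conclusions} concludes.

\section{Related Work}
\label{sec:related}

Frame coalescing was first proposed as a way of governing LPI from inside the
interface~\cite{christensen,reviriego}. Its energy-delay tradeoff on one link
is well understood, and Herrería-Alonso et al.~\cite{dynamic} give bounds on
the savings attainable for a target average delay. The closest work to ours
is~\cite{source}, from which we take the hardware model, the idea of shaping at
the hosts and the deviation $\delta$ as the figure of merit.

Several authors have considered more than one source. Nedevschi et
al.~\cite{nedevschi} buffer traffic at the edge of a network and release it in
bursts so that inner links can sleep. They discuss the benefit of aligning the
bursts of different ingress routers, but their practical scheme leaves them
uncoordinated. Mostowfi and Christensen~\cite{mostowfi} use PAUSE frames to
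impose one on/off cycle on all the hosts of a switch. Andrews et
al.~\cite{andrews} obtain energy and delay guarantees when the network elements
themselves can be scheduled, which is not possible with the hardware considered
here. Central arbiters that assign transmission slots to hosts have been built
for other purposes~\cite{fastpass}. We know of no published bound that keeps
all the interfaces of a switch close to the ideal, on average and for arbitrary
traffic, with a delay that is nearly linear in $1/\delta$ and independent
of~$n$.

A schedule with no queueing at the switch is an edge coloring of the traffic
graph, and one with no idle gaps is an \emph{interval coloring}. Axenovich et
al.~\cite{axenovich} showed that the number of interval colorable parts needed
to decompose an $n$-vertex graph lies, in the worst case, between
$\Omega(\log n/\log\log n)$ and $n^{5/6+o(1)}$. That problem has no buffers and
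no limit on the length of the schedule. Three of our tools have combinatorial
antecedents. The lower bound superposes sources of many different scales, as
do the constructions in~\cite{prs,axenovich}. The arbiter uses nested matchings
obtained from Hall's theorem, in the spirit of Pyber~\cite{pyber}. Finally,
using shared randomness to make separate parties agree is the principle behind
min-wise sampling~\cite{broder}.

\section{Switch Model}
\label{sec:model}

We consider $n\ge2$ hosts attached to an output-queued, store-and-forward
switch through full duplex links of the same rate. There are $2n$ transmitting
interfaces, namely $n$ NICs and $n$ ports, and port $j$ leads to host $j$. Each
of them has a lossless FIFO queue and its own LPI mode. Propagation delays are
neglected. All frames have the same size, and we take their transmission time
as the unit, so that \emph{slot} $t$ is the interval $[t,t+1)$.

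Interfaces behave as in~\cite{source}, with hysteresis $h$, wake up delay $d$
and transition times $\TS$ and $\TW$. We assume that $h$ is an integer,
$h\ge16$, and $\TS+d+\TW\le h$. For reference, at 10\,Gb/s with 1500-byte
frames a slot lasts $1.2\,\mu$s. The two configurations studied
in~\cite{source} then have $h\approx17$ and $h=500$, with
$\TS+d+\TW\approx11$. We call an interface \emph{awake} when it is not in LPI,
and we only use the following properties.
\begin{description}
\item[(H1)] When a frame finds the queue empty, transmission starts within a
  time $h$ and continues without pause until the queue is empty again.
\item[(H2)] The interface is awake while it transmits and for a time $h$ after
  each transmission.
\item[(H3)] The interface is in LPI whenever its queue, including any frame in
  transmission, has been empty for a time $2h$.
\end{description}

Time is divided into \emph{periods} of $B\ge2h$ slots. Traffic has \emph{load
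at most} $\rho\le1$ if, in every period, each host generates at most $\rho B$
frames and is the destination of at most $\rho B$ of the frames generated.
Apart from this it is arbitrary, although it may not depend on the random
choices of the hosts. A policy decides when the hosts hand each frame to their
NICs. It has no control over the switch.

An interface \emph{wastes} the time during which it is awake but not
transmitting. The \emph{deviation} of a policy is
\begin{equation}
  \label{eq:delta}
  \delta=\limsup_{t\to\infty}\frac{1}{2nt}\,
  \esp{\text{time wasted in $[0,t]$ by all the interfaces}}.
\end{equation}
If $\sigma_{\mathrm{LPI}}$ is the relative consumption in LPI, the average
normalized consumption exceeds that of ideal interfaces by
$(1-\sigma_{\mathrm{LPI}})\delta$. We write
\[
  \varepsilon=h/B,\qquad L=\log_2(1/\varepsilon),\qquad
  \ell=\log_2\min\{n,1/\varepsilon\},
\]
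so that $L\ge\ell\ge1$. Implied constants are absolute unless we say otherwise.

We will need the usual Chernoff bounds~\cite{mitzenmacher}. If $S$ is a sum of
independent variables with values in $[0,v]$ and $\esp S=\mu$, then
\begin{equation}
  \label{eq:chernoff}
  \pr{S\le(1-\eta)\mu}\le\e^{-\eta^2\mu/(2v)}\qquad(0<\eta<1).
\end{equation}
If the variables are indicators, then also
\begin{equation}
  \label{eq:tails}
  \pr{S\ge x}\le2^{-x}\ \text{ for } x\ge6\mu,\qquad
  \pr{S\le x}\le2^{-x}\ \text{ for } 0\le x\le\mu/3.
\end{equation}
The last bound follows from
$\pr{S\le x}\le3^x\,\esp{3^{-S}}\le3^x\e^{-2\mu/3}$.

\subsection{Energy and Delay of a Transmission Plan}

The frames that a host generates for one destination during one period form a
\emph{bunch}. A \emph{plan} assigns each of these frames to a slot of the next
period, with at most one frame per host and slot. The host hands the frame to
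its NIC at the start of that slot.

Given a set of planned frames that cross an interface, its \emph{ideal queue}
receives each frame at the start of its planned slot and serves one frame per
slot, with no wake up latency. A busy period starts in slot $s$ if the ideal
queue transmits in slot $s$ but not in slot $s-1$. A set of slots is a set of
\emph{marks} for these frames if every busy period starts in $[t,t+h)$ for some
mark $t$. For example, one mark suffices for a \emph{piece}, by which we mean a
run of frames sent by one host to one destination in consecutive slots.

Marks can be counted separately for the parts of any partition of the frames.
Indeed, suppose that a busy period of the whole set starts in slot $s$. Some
part has an arrival in slot $s$, and its own ideal queue, which has fewer
arrivals, is idle in slot $s-1$. So $s$ also starts a busy period of that part.

\begin{lemma}
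  \label{lem:marks}
  For traffic of load at most 1, any plan delivers every frame within a time
  $5B$ of its generation. If the plan of each period needs at most $M$ marks
  in expectation, summed over all the interfaces, then
  $\delta\le5\varepsilon M/(2n)$.
\end{lemma}

\begin{proof}
  A NIC receives at most one frame per slot, so by (H1) it starts each frame at
  most $h$ late. Now fix a port, and shift its time axis by the one slot of
  store-and-forward delay. Let $A_k$ and $D_k=\max_{i\le k}(A_i+k-i)$ be the
  $k$-th arrival and service start times of its ideal queue. The $k$-th real
  arrival lies in $[A_k,A_k+h]$. If arrival $i\le k$ was the last one to find
  the real queue empty, the $k$-th real transmission starts no later than
  $A_i+2h+k-i\le D_k+2h$.

  The ideal queue is busy throughout $[A_k,D_k+1)$. Hence the real queue is
  nonempty only during an ideal busy period or within $2h$ after one, and by
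  (H3) the port is awake only during such a period or within $4h$ after one.
  The same holds for NICs. In the long run, the wasted time is therefore at
  most the sum of $\min\{g,4h\}$ over the lengths $g$ of the gaps between ideal
  busy periods. The last $\min\{g,4h\}$ units of a gap lie in $[t-4h,t+h)$ for
  some mark $t$. As the gaps are disjoint, each mark accounts for at most $5h$.

  For the delay, take a frame planned in period $q$, that is, in
  $[qB,(q+1)B)$. If its ideal busy period at the port began in period $q-k$, at
  most $(k+1)B$ frames have arrived since then by the end of period $q$. So the
  frame leaves the ideal queue by time $(q+2)B$. It was generated no earlier
  than $(q-1)B$, and its real delay is at most $3B+2h+1\le5B$.
\end{proof}

The lower bounds rest on a converse observation.

\begin{lemma}
  \label{lem:awake}
  Divide time into consecutive intervals of length $h$. Say that an interval
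  \emph{involves} the source NIC and the destination port of every frame whose
  reception at the switch ends in it. Under any policy, in the long run, an
  interface is awake for at least $h/3$ per interval that involves it.
\end{lemma}

\begin{proof}
  Let a frame reach the switch at time $t$. Its NIC is awake in $[t,t+h]$. By
  (H1) its port transmits at some instant of $[t,t+h]$, and by (H2) it is awake
  for the following $h$. Both are thus awake for a time $h$ within that
  interval and the next two, and each instant is counted at most three times.
\end{proof}

\subsection{Model Results for Independent Pre-Coalescers}

Suppose that every host runs its own shaper, such as the one in~\cite{source},
with no common time reference. In steady state, and with independent stationary
traffic, the processes of frames reaching the switch from different hosts are
independent and stationary. This alone forces a delay proportional to $n$.

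\begin{theorem}
  \label{thm:independent}
  There is stationary traffic of load at most $1/16$, independent across hosts,
  with the following property. If a policy has delay at most $5B$, and the
  processes of frames (with their destinations) reaching the switch from the
  different hosts are independent and stationary, then
  $\delta\ge\min\{n\varepsilon,1\}/280$.
\end{theorem}

\begin{proof}
  Let $k=\min\{n-1,\lfloor1/\varepsilon\rfloor\}$. Once every $4B$ slots, with
  an independent uniform phase, host $i$ generates one frame for each of the
  hosts $i+1,\dots,i+k$ modulo $n$. The load is at most $k/B\le1/16$.

  Each flow brings a frame to the switch in any time span of length $9B$, and
  such a span is covered by at most $9.5/\varepsilon$ intervals of length $h$.
  By stationarity, the flow brings a frame in a given interval with probability
  at least $\varepsilon/9.5$. Each port serves $k$ independent flows and
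  $k\varepsilon\le1$, so an interval involves it with probability at least
  $1-\e^{-k\varepsilon/9.5}\ge k\varepsilon/11$. By Lemma~\ref{lem:awake} it is
  awake for a fraction at least $k\varepsilon/33$ of the time, whereas it
  transmits for a fraction $k/(4B)\le k\varepsilon/64$. Ports are half of the
  interfaces, so $\delta\ge k\varepsilon/140$. Finally,
  $k\ge\min\{n,1/\varepsilon\}/2$.
\end{proof}

\section{Anchored Pre-Coalescing}
\label{sec:anchored}

We now give the hosts a common clock and a public source of random bits, which
we call the seed. They also toss private coins, but they learn nothing about
each other's traffic.

The seed assigns to each destination a slot, its \emph{anchor}, and every host
tries to serve that destination at its anchor or shortly afterwards. A host
cannot always be on time, because its NIC has to transmit without gaps.
However, the hosts that are on time build a backlog at the port, and this
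backlog keeps the port busy until most of the late ones arrive.

\subsection{The Algorithm}

\paragraph{Size classes}
A bunch is \emph{small} if it has fewer than $h/(2L)$ frames. Small bunches,
including partly sent ones, form one class. Any other bunch belongs to
\emph{class $u$}, where $u$ is the power of two such that its size lies in
$[u,2u)$.

The algorithm has an integer parameter $R\ge1$, the same for all hosts. It must
be such that, in any collection of bunches of one host and one period, some
class holds at least a fraction $1/R$ of the frames. A bound on the number of
classes per host and period is a valid choice. Moreover,
\begin{equation}
  \label{eq:R}
  R=\lceil2\ell\rceil+8
\end{equation}
is valid for all traffic. On the one hand, there are at most
$\log_2(2L/\varepsilon)+3\le2L+4$ classes. On the other hand, in a collection
with $r$ frames, the bunches of size at least $r/(2n)$ hold at least $r/2$
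frames and fall in at most $\log_2n+4$ classes.

\paragraph{Windows}
Each period is cut into windows of decreasing length. Let $b$ be the number of
slots left in the period, initially $B$. While $b\ge14Rh$, the next window has
length
\begin{equation}
  \label{eq:window}
  w=h\left\lfloor\frac{b}{14Rh}\right\rfloor .
\end{equation}
A host is \emph{active} in this window if it has more than $b-w$ frames left to
plan. Active hosts transmit in all $w$ slots and the others stay silent. Thus
no host ever has more than $b$ frames left. Once $b<14Rh$, all hosts send their
remaining frames back to back in this \emph{final stretch}. Since
$w\ge b/(28R)$, there are $O(RL)$ windows.

\paragraph{Filling a window}
Number the slots of the window $0,\dots,w-1$. The seed gives each destination
$j$ a uniform anchor $\theta_j\in\{0,\dots,w-1\}$, independently for all
destinations and windows. The anchor of a bunch is that of its destination.

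At the start of a window, a host has at most one partly sent bunch that is not
small. We call it \emph{open}, and let $o$ be its remaining size, with $o=0$ if
there is none. If $o\ge w$, an active host fills the window from the open
bunch. Otherwise it finishes the open bunch in the last $o$ slots, and it has
to fill the first $w'=w-o$ slots. Its other bunches hold more than
$b-2w\ge12Rw$ frames, so one class holds more than $12w$ of them. The host
chooses such a class before looking at the anchors, and proceeds as follows.

\begin{enumerate}
\item \emph{Small bunches.} The host sets aside a \emph{reserve}, made of the
  fewest largest small bunches that add up to at least $w$ frames. The window
  is divided into $w/h$ cells of $h$ slots. If, for every cell, the other small
  bunches anchored in it hold at least $h$ frames, the host fills each of the
  first $w'$ slots with a frame anchored in the cell of that slot. Otherwise it
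  fills them with the bunches of the reserve, one after another.

\item \emph{Class $u>w$.} The host sends $w'$ frames of one bunch of the class,
  which becomes the open bunch.

\item \emph{Class $u\le w$.} The class has more than $6w/u$ bunches. Before
  looking at the anchors, the host \emph{selects}
  $m=\lceil4w/u\rceil\le5w/u$ of them. The others form the \emph{reserve} and
  hold more than $w$ frames. The host flags each selected bunch with
  probability $1/20$, using independent private coins. A selected bunch $j$ is
  \emph{punctual} if it is flagged, $\theta_j\le w'-4u$, and no other flagged
  bunch of the host has its anchor in $(\theta_j-4u,\theta_j]$. Each punctual
  bunch is sent in one piece, starting at its anchor.

  The remaining slots below $w'$ are filled from left to right with
  \emph{fillers}, one bunch at a time. A filler interrupted by a punctual bunch
  resumes right after it. When a new filler is needed in slot $t$, the host
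  takes the unstarted selected bunch with the latest anchor not exceeding $t$.
  If there is none, it takes a bunch from the reserve.
\end{enumerate}

In case~3, punctual anchors are at least $4u$ apart and bunches are shorter
than $2u$. So punctual bunches do not overlap, and an interrupted filler ends
before the next punctual bunch and before slot $w'$. It follows that a filler
has at most two pieces, both starting less than $4u$ slots after its first
frame. It also follows that only the last filler can be left unfinished, in
which case it becomes the open bunch. Consecutive fillers start at least $u$
slots apart. The reserve never runs out, so the plan is well defined.

\subsection{Energy Model}

\begin{theorem}
  \label{thm:anchored}
  For every $n$ and all traffic of load at most 1, anchored pre-coalescing with
  a valid parameter $R$ has delay at most $5B$ and deviation
  \[
    \delta=O\bigl(R\,\varepsilon\log(1/\varepsilon)\bigr).
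  \]
  In particular, $\delta=O(\varepsilon\ell L)
  =O(\varepsilon\log^2(1/\varepsilon))$ with the choice~\eqref{eq:R}. If the
  bunches of each host fall in a bounded number of classes in every period,
  taking this bound as $R$ gives $\delta=O(\varepsilon\log(1/\varepsilon))$.
\end{theorem}

We will show that one window needs $O(n)$ marks in expectation. Throughout, we
condition on the traffic and on everything that precedes the window. This fixes
the class, the value $w'$, the reserve and the selected bunches of every active
host. The anchors and the flags remain random.

We call a frame \emph{regular} if it is sent in case~1 without resorting to the
reserve, or if it is sent in case~3 from a selected bunch with
$\theta_j\le w'-4u$. The other frames are \emph{irregular}, and we charge them
to their host.

\begin{lemma}
  \label{lem:irregular}
  The irregular frames of a host in a window form at most 13 pieces in
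  expectation.
\end{lemma}

\begin{proof}
  The bunch that was open gives at most one piece, and case~2 gives one more.

  In case~1, let the reserve have $k$ bunches and put $x=hk/w$. Small bunches
  have fewer than $h/(2L)$ frames, so $x>2L$ and the reserve holds fewer than
  $2w$ frames. The other small bunches therefore hold more than $10w$ frames,
  and each has at most $2w/k$. The number of their frames anchored in a given
  cell has mean above $10h$. By~\eqref{eq:chernoff} with $\eta=0.9$ and
  $v=2w/k$, it is below $h$ with probability at most $\e^{-2x}$. The expected
  number of reserve pieces is thus at most
  \[
    k\,\frac wh\,\e^{-2x}=\Bigl(\frac wh\Bigr)^2x\,\e^{-2x}
    \le2^{2L}\e^{-x}\le1 .
  \]

  In case~3, suppose that a reserve bunch starts in slot $t$, and let
  $x=\lfloor t/u\rfloor$. All the selected bunches with anchors up to $t$ have
  then been completely sent in the first $t$ slots, so at most $x$ selected
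  bunches have anchors below $xu$. Their number is binomial with mean at least
  $4x$, and by~\eqref{eq:tails} this event has probability at most $2^{-x}$. At
  most one filler starts for each value of $x$, so at most
  $\sum_{x\ge0}2^{-x}=2$ reserve bunches are used in expectation. Selected
  bunches with $\theta_j>w'-4u$ can only start as fillers after slot $w'-4u$,
  so at most four of them are used. The total is at most $1+2(2+4)=13$ pieces.
\end{proof}

Now fix a port $j$ and condition also on $\theta_j$. A host is \emph{eligible}
if it is in case~3, has selected its bunch for $j$ and has $\theta_j\le w'-4u$.
If it starts this bunch as a filler in slot $t$, its \emph{lateness} is
$X=\lfloor(t-\theta_j)/u\rfloor$. Otherwise we put $X=0$.

\begin{lemma}
  \label{lem:late}
  The lateness of an eligible host satisfies $\pr{X\ge y}\le2^{1-y}$ for every
  $y>0$.
\end{lemma}

\begin{proof}
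  Suppose that $X=x\ge1$. Later anchors have priority, so every selected bunch
  with anchor in $(\theta_j,t]$ has been completely sent between slots
  $\theta_j$ and $t$. There are at most $x$ such bunches. Hence the interval
  $(\theta_j,\theta_j+xu]$ lies inside the window and contains the anchors of
  at most $x$ selected bunches. For such an interval, this number is binomial
  with mean $(m-1)xu/w\ge3x$. By~\eqref{eq:tails}, $\pr{X=x}\le2^{-x}$, and we
  sum over $x\ge y$.
\end{proof}

The next lemma is the core of the analysis. Its bound depends neither on the
number of hosts that send to the port nor on the sizes of their bunches.

\begin{lemma}
  \label{lem:regular}
  The regular frames sent to a port in a window need $O(1)$ marks in
  expectation.
\end{lemma}

\begin{proof}
  The regular frames of case~1 all arrive in the cell that contains $\theta_j$,
  so they need one mark. The others come from eligible hosts. Number these
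  hosts so that their classes satisfy $u_1\ge u_2\ge\cdots$. Let $X_r$ be the
  lateness of host $r$, and let $G_r$ be the number of hosts among the first
  $r$ whose bunch for $j$ is punctual.

  These $G_r$ hosts all send to $j$ in each of the $u_r$ slots starting at
  $\theta_j$. The ideal queue of the frames of the eligible hosts is therefore
  busy throughout $[\theta_j,\theta_j+G_ru_r)$. The pieces of host $r$ start in
  $[\theta_j,\theta_j+(X_r+5)u_r)$. So, if $G_r\ge X_r+5$, they cannot start a
  busy period anywhere but at $\theta_j$. Every busy period starts with the
  first frame of some piece. Hence one mark at $\theta_j$, and two more for
  each $r$ with $G_r<X_r+5$, are enough. It remains to prove that
  \begin{equation}
    \label{eq:sum}
    \sum_r\pr{G_r<X_r+5}=O(1).
  \end{equation}

  Different hosts are dependent, since they share the anchors. However, given
  all the anchors, their bunches for $j$ are punctual independently, with
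  probabilities
  \[
    p_i=\frac1{20}\Bigl(\frac{19}{20}\Bigr)^{Z_i}.
  \]
  Here $Z_i$ counts the other selected bunches of host $i$ with anchor in
  $(\theta_j-4u_i,\theta_j]$. It is binomial with mean at most
  $(5w/u_i)(4u_i/w)=20$, so
  \[
    \esp{p_i^{-2}}\le400\exp\bigl(20\,[(20/19)^2-1]\bigr)<3500 .
  \]
  Let $\mu_r=p_1+\dots+p_r$. By convexity,
  $(r/\mu_r)^2\le r^{-1}\sum_{i\le r}p_i^{-2}$. Markov's inequality then gives
  $\pr{\mu_r<2z}\le3500\,(2z/r)^2$ for every $z>0$, whatever the dependence
  among the $p_i$. If the anchors are such that $\mu_r\ge2z$, then
  by~\eqref{eq:chernoff} the event $G_r<z$ has conditional probability at most
  $\e^{-z/4}$. Taking $y=r^{1/4}$ and $z=y+5$, and using Lemma~\ref{lem:late},
  we get
  \[
    \pr{G_r<X_r+5}\le2^{1-y}+\e^{-z/4}+3500\,(2z/r)^2=O(r^{-3/2}),
  \]
  which proves~\eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchored}]
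  In each window, a NIC either transmits in all the slots or in none, so it
  needs at most one mark. By Lemmas~\ref{lem:irregular} and~\ref{lem:regular},
  the ports together need $O(n)$ marks in expectation. There are $O(RL)$
  windows, and the final stretch needs at most $14R$ marks per interface. So a
  period needs $O(nRL)$ marks in expectation, and Lemma~\ref{lem:marks}
  applies.
\end{proof}

\section{Pre-Coalescing with an Arbiter}
\label{sec:arbiter}

One of the two logarithms can be removed for all traffic if an arbiter learns
the bunch sizes at the end of each period and returns a plan. We do not count
the time or the energy of this exchange.

\begin{theorem}
  \label{thm:arbiter}
  For every $n$ and all traffic of load at most $\rho<1$, an arbiter can obtain
  delay at most $5B$ and deviation
  \[
    \delta=O\left(\frac{\varepsilon\,\log\min\{n,1/\varepsilon\}}
      {(1-\rho)^2}\right).
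  \]
\end{theorem}

The plan is assembled from \emph{passes}, in which many hosts feed a few ports.

\begin{lemma}
  \label{lem:pass}
  Let $Y$ be a set of ports and $X$ a set of hosts. Give each $i\in X$ an
  integer quota $q_i\ge1$, not larger than its number of frames for $Y$. There
  is a schedule of frames for $Y$ in which
  \begin{enumerate}
  \item each host $i$ transmits in the first $q_i'\le q_i$ slots and in no
    others, with $q_i'=q_i$ for all but at most $|Y|$ hosts; and
  \item the slots in which each port receives frames form an initial interval.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Initially all the hosts and ports are \emph{live}. Before each slot, remove
  the hosts that have met their quota. Then, as long as there is a set $S$ of
  live ports such that fewer than $|S|$ live hosts have frames for $S$, remove
  $S$ together with those hosts. At most $|Y|$ hosts are ever removed in this
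  second way.

  By Hall's theorem, the ports that remain live can be matched to distinct live
  hosts that have frames for them. These hosts send to their matched ports.
  Every other live host has an unmet quota and no frames for removed ports, so
  it can send a frame to some live port. Thus every live host transmits and
  every live port receives. Repeat until no host is live.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arbiter}]
  Put $\gamma=1-\rho$ and $K=12/\gamma^2$. By Lemma~\ref{lem:marks}, it is
  enough to plan one period with $O(Kn\ell)$ marks. A \emph{gap} of a host is a
  maximal interval of its slots that are still free. Each host always has at
  least $\gamma B$ free slots.

  \emph{Preparation.} If $n\le1/\varepsilon$, put $\Delta=n$. Otherwise, first
  plan the small bunches alone, using anchored pre-coalescing with $R=1$. Some
  outcome of its random choices needs $O(nL)$ marks, and it leaves $O(L)$ gaps
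  per host. Then put $\Delta=2L/\varepsilon$. In both cases each host has at
  most $\Delta$ bunches left and $\log_2\Delta=O(\ell)$. So far we have used
  $O(n\ell)$ marks, and the total number of gaps is $N_0=O(n\ell)$. Each host
  $i$ keeps a counter $N_i$, initially its number of gaps. The counter never
  decreases and will always be an upper bound on that number.

  \emph{Choosing a pass.} We maintain a partition of the ports into blocks,
  starting with a single block. A host is \emph{pending} for a block if it has
  unplanned frames for it. Suppose that a block $Y$ has more than $K|Y|$
  pending hosts.

  Let $f_i(t)$ be the number of consecutive free slots of host $i$ starting at
  slot $t$, within the period. Call $t$ \emph{good} for $i$ if
  $f_i(t)>\gamma B/(2N_i)$. Each gap contains at most $\gamma B/(2N_i)$ slots
  that are not good, so at least $\gamma B/2$ slots are good for $i$. By
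  averaging, some slot $t$ is good for a set $X$ of pending hosts with
  \begin{equation}
    \label{eq:X}
    |X|\ge\gamma K|Y|/2=6|Y|/\gamma .
  \end{equation}
  Apply Lemma~\ref{lem:pass} from slot $t$ with quotas
  $q_i=\min\{a_i,f_i(t)\}$, where $a_i$ is the number of unplanned frames of
  $i$ for $Y$. This pass needs $|Y|$ marks at the ports. It plans at least one
  frame, because $|X|>|Y|$.

  A host of $X$ is \emph{stuck} if it does not meet its quota. If it does, it
  is \emph{cleared} when $q_i=a_i$, and \emph{blocked} otherwise. A stuck or
  cleared host gains at most one gap, and we add one to its counter. A blocked
  host fills a gap up to its end. It gains no gap, and its counter is
  unchanged.

  \emph{Refining the blocks.} Run passes until every block $Y$ has at most
  $K|Y|$ pending hosts. This completes a \emph{level}. Call two unfinished
  bunches of the same host a \emph{collision} if their destinations lie in the
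  same block. Split every block in two so that at most half of the collisions
  survive, and discard empty blocks. Such a split exists because a uniformly
  random one halves their number in expectation. Then run the next level.

  After $s=\lceil2\log_2\Delta\rceil$ splits and $s+1$ levels, at most
  $n\Delta^22^{-s}\le n$ collisions and at most $Kn$ pending host-block pairs
  are left. A pair with $k$ unfinished bunches has at least $k-1$ collisions,
  so at most $(K+1)n$ bunches are unfinished. Each host places them, one after
  another, in its earliest free slots. This creates no new gap, and the number
  of pieces is at most the number of these bunches plus the number of gaps.

  \emph{Counting.} Let $P$ be the sum of $|Y|$ over all the passes, and let $C$
  be the number of times that a host is cleared. Each level starts with at most
  $2Kn$ pending pairs, and each of them is cleared at most once. So
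  $C\le2Kn(s+1)$. Hosts are stuck at most $P$ times in total, and the final
  counters $N_i^\ast$ satisfy
  \[
    \sum_iN_i^\ast\le N_0+C+P .
  \]
  Whenever host $i$ is blocked, it plans more than $\gamma B/(2N_i^\ast)$
  frames. This can happen at most $2N_i^\ast/\gamma$ times.
  Summing~\eqref{eq:X} over the passes, we obtain
  \[
    \frac{6P}{\gamma}\le C+P+\frac2\gamma\,(N_0+C+P)
    \le\frac3\gamma\,(N_0+C+P).
  \]
  Therefore $P\le N_0+C=O(Kn\ell)$.

  The passes need $P$ marks at the ports, the unfinished bunches need at most
  $(K+1)n+\sum_iN_i^\ast$ more, and the NICs need at most $n+\sum_iN_i^\ast$.
  With those of the preparation, the total is $O(Kn\ell)$.
\end{proof}

\section{Limits of Pre-Coalescing}
\label{sec:limits}

\subsection{A Lower Bound for Every Policy}

One might hope that a better arbiter would recover the single link law
$\delta=O(\varepsilon)$. This is impossible, and the obstacle is a simple
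traffic pattern. The $i$-th busiest source has a rate proportional to $1/i$, as
in Zipf's law, and spreads it over randomly chosen destinations.

\begin{theorem}
  \label{thm:lower}
  There is an absolute constant $c>0$ with the following property. For all $n$,
  $h$ and $B$ as in Section~\ref{sec:model}, there is periodic traffic of load
  at most $1/16$ on which every policy with delay at most $5B$ has
  \[
    \delta\ge c\,\varepsilon\min\{\ell,h\},
  \]
  even if it knows the traffic in advance. In this traffic, all the nonempty
  bunches of any one host have the same size.
\end{theorem}

\begin{proof}
  Put $m=h/2^{14}$ and $k=\lfloor\min\{n/2,\,1/\varepsilon,\,2^m\}\rfloor$.

  If $k<2$, then $\min\{\ell,h\}\le2^{14}$ and we only need
  $\delta=\Omega(\varepsilon)$. Let each host generate one frame for the next
  host every $4B$ slots. Each NIC transmits in any span of length $9B$, so it
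  is awake for at least $h$ in any span of length $10B$. It transmits for a
  fraction $1/(4B)\le\varepsilon/64$ of the time, and hence
  $\delta\ge\varepsilon/24$.

  Assume now that $k\ge2$. Then $m\ge\log_2k\ge1$ and
  $\log k=\Omega(\min\{\ell,h\})$.

  \emph{The traffic.} Take $k$ senders and $k$ other hosts as receivers. Let
  $a_{ij}=\lceil m/i\rceil$ if $i\le m$. If $i>m$, let $a_{ij}$ be 1 with
  probability $m/i$ and 0 otherwise, independently for all pairs. Each entry is
  a sum of independent indicators, possibly constant, and
  $m/i\le\esp{a_{ij}}\le2m/i$. We claim that some outcome satisfies
  \begin{equation}
    \label{eq:total}
    \sum_{i,j}a_{ij}\ge\tfrac12\,mk\ln k
  \end{equation}
  and, for all sets $X$ of senders and $Y$ of receivers with
  $v=|X|+|Y|\ge1$,
  \begin{equation}
    \label{eq:sparse}
    \sum_{i\in X,\ i>v/24}\ \sum_{j\in Y}a_{ij}\le72\,mv .
  \end{equation}
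  The sum in~\eqref{eq:total} has mean at least $mk\sum_{i\le k}1/i$, which is
  at least $mk\ln k$ and at least 3. By~\eqref{eq:chernoff},
  \eqref{eq:total}~fails with probability at most $\e^{-3/8}<0.7$. The sum
  in~\eqref{eq:sparse} has mean at most $48m|X||Y|/v\le12mv$.
  By~\eqref{eq:tails}, \eqref{eq:sparse}~fails for given $X$ and $Y$ with
  probability at most $2^{-72mv}\le k^{-72v}$. There are at most
  $(2k)^v\le k^{2v}$ pairs of sets for each $v$, and
  $\sum_{v\ge1}k^{-70v}<0.1$. This proves the claim.

  Fix such an outcome, and let sender $i$ generate $a_{ij}$ frames for receiver
  $j$ in every period. Each host sends or receives at most $2mk\le B/2^{13}$
  frames per period. Repeat the pattern on $\lfloor n/(2k)\rfloor\ge n/(4k)$
  disjoint groups of hosts.

  \emph{The wasted time.} Fix a group and an interval of length $h$. Suppose
  that $F$ frames of the group reach the switch in this interval. Let $X$ and
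  $Y$ be their senders and receivers, so that the interval involves
  $v=|X|+|Y|$ interfaces of the group. By the delay bound, these frames were
  generated within seven consecutive periods, so at most $7a_{ij}$ of them go
  from $i$ to $j$. Also, no sender contributes more than $h$ frames. We use the
  second bound for $i\le v/24$, and the first one together
  with~\eqref{eq:sparse} for the other senders:
  \[
    F\le\frac{hv}{24}+7\cdot72\,mv\le\frac{hv}{12}.
  \]
  By Lemma~\ref{lem:awake}, the interval accounts for an awake time of at least
  $hv/3\ge4F$. Each frame takes two slots of transmission, one at its NIC and
  one at its port. In the long run, at least two slots per frame are therefore
  wasted. By~\eqref{eq:total},
  \[
    \delta\ge\frac{1}{2nB}\cdot\frac{n}{4k}\cdot mk\ln k
    =\frac{\varepsilon\ln k}{2^{17}} .\qedhere
  \]
\end{proof}

This traffic has a single class per host. Consequently, when
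$n\ge1/\varepsilon$ and $h\ge L$, anchored pre-coalescing attains the optimum
worst-case order $\varepsilon\log(1/\varepsilon)$ on traffic with a bounded
number of classes per host. On that family of traffic, neither an arbiter nor
knowledge of the future improves the worst case by more than a constant factor.

\subsection{Tuning the Bunch Length}

We can now solve for the period $B$ that meets a target deviation $\delta_0$.
This is the counterpart for a whole switch of the rule $B\approx h/\delta_0$
in~\cite{source}. Recall that the load is measured over periods of length $B$.

\begin{corollary}
  \label{cor:tuning}
  Fix $\rho\in[1/16,1)$. Let $\delta_0$ be smaller than a suitable absolute
  constant, and suppose that $h\ge\log_2\min\{n,1/\delta_0\}$. Let $B^\ast$ be
  the least $B\ge2h$ for which some policy guarantees delay at most $5B$ and
  deviation at most $\delta_0$ on all traffic of load at most $\rho$. Then
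  \begin{equation}
    \label{eq:Bopt}
    B^\ast=\Theta\left(\frac{h}{\delta_0}\,
      \log\min\Bigl\{n,\frac1{\delta_0}\Bigr\}\right),
  \end{equation}
  with constants that depend only on $\rho$.
\end{corollary}

\begin{proof}
  Write $\lambda=\log_2\min\{n,1/\delta_0\}\ge1$. If
  $B=\lceil Ah\lambda/\delta_0\rceil$ with $A\ge2$, then
  $\ell\le2\lambda+\log_2(2A)$, and so
  $\varepsilon\ell\le\delta_0\,(2+\log_2(2A))/A$. By
  Theorem~\ref{thm:arbiter}, the target is met when $A$ is large enough in
  terms of $\rho$.

  Conversely, if the target is met, Theorem~\ref{thm:lower} first gives
  $\varepsilon\le\delta_0/c$. For $\delta_0\le c^2$ this implies
  $L\ge\frac12\log_2(1/\delta_0)$, and hence $\min\{\ell,h\}\ge\lambda/2$. The
  same theorem now gives $\delta_0\ge c\,\varepsilon\lambda/2$.
\end{proof}

The other rows of Table~\ref{tab:results} follow in the same way. By
Theorem~\ref{thm:anchored}, anchored pre-coalescing meets the target with
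$B=O((h/\delta_0)\log^2(1/\delta_0))$ for every $n$, and with
$B=O((h/\delta_0)\log(1/\delta_0))$ when $R$ is bounded. By
Theorem~\ref{thm:independent}, independent stationary hosts need
$B\ge nh/(280\,\delta_0)$ whenever $\delta_0<1/280$.

\section{Conclusions}
\label{sec:conclusions}

Pre-coalescing is not limited to ports with one dominant contributor. Hosts
alone can bring the total consumption of a switch and its NICs close to the
ideal, for arbitrary traffic and despite a hysteresis that they cannot change.
Under the conditions of Corollary~\ref{cor:tuning}, the delay exceeds that of a
single link by a factor of order exactly $\log\min\{n,1/\delta\}$. Most of the
benefit of coordination comes from a common clock and seed, which already make
the delay independent of the number of hosts.

The analysis has clear limits. It covers one switch with equal link rates and
equal-size frames, and it bounds the average over the interfaces rather than
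each port separately. We have not optimized the constants or run experiments,
and on a small switch one bunch per destination may well do better than our
algorithms. Finally, for general traffic our bound without messages is a factor
$\log(1/\varepsilon)$ above the optimum with an arbiter. We do not know whether
this factor is necessary.

\end{document}
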